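# The limits of loop removal for LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Mourik and Kabashima proposed to improve regular low density parity check ensembles by removing all loops shorter than $\ell$. We determine how much this achieves for $(c,d)$-regular codes of length $N$, with $3\le c<d$, on the binary symmetric channel. Below the maximum likelihood threshold, and for $3\le\ell\le\log_{(c-1)(d-1)}N-O(1)$, the average block error probability is $N^{-\Theta(n)}$, where $n$ is the order of the smallest $c$-regular graph of girth at least $\ell$. For fixed $\ell$ we obtain the exact power and prefactor. Throughout the range the decay is slower than $\exp(-\sqrt N)$, and the same barrier holds for every repair procedure that is told the short loops and sees only a sufficiently small fraction of the code. For larger $\ell$ and almost all $N$, exponential decay is impossible unless $N$ is within a polylogarithmic factor of the least feasible length. Finally, for $c=3$ and fixed $\ell$, belief propagation below its threshold attains the optimal power of $N$, but it can miss the prefactor by a factor that diverges at low noise.

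## I. Introduction

A typical regular low density parity check (LDPC) code has an exponentially small block error probability at low noise. The ensemble average $\overline{P_B}$ nevertheless decays only polynomially in the length $N$, because rare codes contain codewords of bounded weight [1,2]. Van Mourik and Kabashima [3] traced these codewords to finite diagrams, and argued that removing all loops shorter than $\ell$ lowers $\overline{P_B}$ to any desired power of $N$. They gave prefactors for $\ell\le3$, powers for $\ell=4,5$, and a bound for larger $\ell$.

This leaves open how far the scheme can go. Loops can be excluded up to a length of order $\ln N$, and one might hope to recover in this way the exponential decay of Gallager's expurgated ensemble. One might also hope to gain by treating the loops more carefully once they are found.

Later work has mainly supplied upper bounds. Polynomial bounds at fixed girth were obtained for the erasure channel in [4]. For codes of logarithmic girth, the analysis of tree neighbourhoods gives stretched-exponential bounds [1,5,6]. Applebaum and Kachlon [7] obtained a superpolynomially small failure probability by testing for small dense subgraphs. It is also known that the smallest codewords and trapping sets allowed by a girth constraint are described by *cages*, the smallest regular graphs of given girth [8,9]. To our knowledge, their probability under a logarithmic girth constraint has not been evaluated. The usual Poisson estimates for short cycles [10] reach only about half of the loop length considered here.

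The purpose of this paper is to supply matching upper and lower bounds. We show that diagrams of about the size of a cage control $\overline{P_B}$ at every noise level below the maximum likelihood (ML) threshold. This holds for every $\ell\ge3$ up to a constant short of the loop length reached by Gallager's construction [1]. The result corrects three formulae of [3]. We then extend the lower bound to other repair procedures and to longer loops, and examine what a practical decoder can attain.

The paper is arranged as follows:

- Section II fixes the notation and recalls the relation between codewords and cages.
- Section III introduces the ensembles and estimates the probability of a diagram.
- Section IV evaluates the average error probability.
- Section V gives lower bounds for other expurgation schemes.
- Section VI treats belief propagation, and Section VII is a summary.
- Appendix A proves the diagram estimates, and Appendix B contains the arguments that depend on the decoding scheme.

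## II. Codes, decoding error and cages

Fix $3\le c<d$. There are $N$ bits with $c$ sockets each, and $L=cN/d$ checks with $d$ sockets each. A code $G$ is a perfect matching between the $M=cN$ bit sockets and the $M$ check sockets. Its elements are *links*, and its parity check matrix is $A$. As in [3], a *loop of length $j$* is a cycle through $j$ bits and $j$ checks. We take $\ell\ge3$ and call a loop *short* if its length is less than $\ell$. Put

$$D=(c-1)(d-1),\qquad \alpha=\frac c2-1,\qquad \gamma=\frac{\ln(c-1)}{\ln D}<\frac12 .$$

Unless $\ell$ is declared fixed, implied constants depend only on $c,d,p$, and limits as $N\to\infty$ are uniform in $\ell$.

The channel adds noise $z$ with flip rate $p\in(0,\frac12)$. The ML block error probability $P_B(G)$ does not depend on how ties are broken. If $G$ has a codeword of weight $w\ge1$, then

$$P_B(G)\ge P(e|w):=\Pr[\mathrm{Bin}(w,p)>w/2]+\tfrac12\Pr[\mathrm{Bin}(w,p)=w/2]\ge p^w, \tag{1}$$

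since $P(e|w)$ is the error probability of a decoder that only has to choose between $z$ and its translate by that codeword.

Every check receives an even number of links from the support of a codeword. Pair these links at each check, and regard each pair as an edge between two bits. This gives a $c$-regular graph $\Gamma$ on the support. We call the paired set of links a *diagram of type $\Gamma$*, and call it *elementary* if each of its checks carries just one pair.

Each component of $\Gamma$ supports a codeword. A cycle of length $j$ in $\Gamma$ gives a closed walk in $G$ with $2j$ distinct links. Hence $\Gamma$ has girth at least $\ell$ when $G$ has no short loops.

Let $n=n(c,\ell)$ be the least order of a $c$-regular graph of girth at least $\ell$. The graphs attaining it are the *cages*. The Moore and Erdős–Sachs bounds (see [11]) imply

$$(c-1)^{\ell/2-1}\le n\le4(c-1)^{\ell}. \tag{2}$$

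In particular $n\le4D^\ell$, and $n\le4N^\gamma$ whenever $D^\ell\le N$.

## III. Code ensembles and the probability of a diagram

We use three ensembles, each with the uniform distribution.

- **Miller–Burshtein (MB) ensemble:** all codes. The threshold $p_{ML}$ is the supremum of the flip rates at which its average error probability tends to zero. It is positive [1,2].
- **Minimum loop length (MLL-$\ell$) ensemble:** all codes without short loops. From now on $\overline{P_B}$ denotes the average over this ensemble.
- **Partially revealed ensemble $\mathcal G(U)$:** all codes that contain a given set $U$ of links, and all of whose short loops lie in $U$. Thus $\mathcal G(\emptyset)$ is the MLL-$\ell$ ensemble.

The recipe of [3] assigns a factor $1/M$ to each link. When $\ell$ is logarithmic, the ensemble retains only a tiny fraction of all codes, so this factor needs justification. The following lemma is proved in Appendix A.

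**Lemma 1.** *There are $\varepsilon_1>0$ and $B=O(D^\ell)$ with the following properties. Let $G$ be uniform in a nonempty $\mathcal G(U)$, and let $H$ be a partial matching disjoint from $U$, with $D^\ell+|U|+|H|\le\varepsilon_1N$.*

*(a) We have $\Pr[H\subset G]\le(M-|U|-|H|-B)^{-|H|}\le(2/M)^{|H|}$.*

*(b) Suppose that $H$ has no short loop, shares no bit or check with $U$, and has at most two links at each check. Then*

$$\Pr[H\subset G]\ge M^{-|H|}\exp\big(-O(|H|D^\ell/N)\big).$$

*(c) If $D^\ell\le\varepsilon_1N$, an MB code has no short loop with probability at least $\exp(-O(D^\ell))$.*

Codewords of extensive weight are handled by the next lemma, proved in Appendix B.

**Lemma 2.** *For $p<p_{ML}$ and $\delta>0$ there is $\eta>0$ such that, in the MB ensemble and for large $N$,*

$$\Pr\big[\exists x:\ Ax=0,\ |x|\ge\delta N,\ |z+x|\le|z|\big]\le e^{-\eta N}.$$

## IV. Diagrammatic evaluation of the error probability

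### A. The cage law

Define

$$\theta=c!\left(\frac{d-1}{c}\right)^{c/2}N^{-\alpha},\qquad S=\sum_\Gamma\frac{\theta^{|\Gamma|}}{|\mathrm{Aut}\,\Gamma|}\,P\big(e\,\big|\,|\Gamma|\big). \tag{3}$$

The sum runs over the isomorphism classes of connected $c$-regular graphs of girth at least $\ell$ and order $|\Gamma|\le3n$.

**Theorem 1.** *Let $0<p<p_{ML}$. There is $\varepsilon>0$ such that, for all $\ell\ge3$ with $D^\ell\le\varepsilon N$,*

$$\overline{P_B}=S\exp\big(O(nD^\ell/N)+o(1)\big) \tag{4}$$

*and*

$$\alpha n\ln(N/n)-O(n)\le-\ln\overline{P_B}\le\alpha n\ln N+O(n). \tag{5}$$

We make three observations before giving the proof.

Firstly, for fixed $\ell$,

$$\overline{P_B}=(1+o(1))\,P(e|n)\,\theta^n\sum_{\Gamma\text{ a cage}}\frac1{|\mathrm{Aut}\,\Gamma|}. \tag{6}$$

For $c=3$ and $3\le\ell\le8$ the cage is unique [11], and (6) gives the following values.

| $\ell$ | 3 | 4 | 5 | 6 | 7 | 8 |
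|---|---|---|---|---|---|---|
| $n$ | 4 | 6 | 10 | 14 | 24 | 30 |
| automorphisms | 24 | 72 | 120 | 336 | 32 | 1440 |
| power of $N$ | $-2$ | $-3$ | $-5$ | $-7$ | $-12$ | $-15$ |

Secondly, (6) differs from [3] in three places. The prefactor given there for $\ell=3$ is too small by a factor $(c(c+1)/2)!$. For $c=3$ and $\ell=5$, the Petersen graph gives $N^{-5}$ in place of $N^{-6}$. The general lower bound stated there for the weight is 22 when $c=3$ and $\ell=6$, whereas the Heawood graph has order 14.

Thirdly, the two sides of (5) differ asymptotically by a factor of at most $1/(1-\gamma)<2$, and they agree to leading order when $\ell=o(\ln N)$. By (2), $-\ln\overline{P_B}=O(N^\gamma\ln N)=o(\sqrt N)$ throughout the range. For long $(3,6)$ codes, the largest $\ell$ in the range gives $\overline{P_B}\le\exp(-N^{0.150})$, and no $\ell$ in the range gives less than $\exp(-N^{0.302})$. By (5), finding the exact stretching exponent is equivalent to finding the exponential growth rate of $n(c,\ell)$, a long-standing problem of graph theory.

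### B. The size of the sum

A simple $c$-regular graph on $w$ labelled vertices arises from $c!^w$ pairings of the $cw$ sockets, and there are at most $(cw)^{cw/2}$ pairings. Hence $\sum_{|\Gamma|=w}c!^w/|\mathrm{Aut}\,\Gamma|\le(cw)^{cw/2}/w!$. For a constant $C_0$ this gives

$$2^{cw}\sum_{|\Gamma|=w}\frac{\theta^w}{|\mathrm{Aut}\,\Gamma|}\le\phi(w):=\left(\frac{C_0w}N\right)^{\alpha w}. \tag{7}$$

Fix $0<\delta\le\varepsilon_1/(2c)$ so small that $\phi(w+1)\le\phi(w)/2$ for $1\le w\le\delta N$.

A cage is connected, so it has at most $n\,c!^n$ automorphisms. Using (1), (7) and $d-1\ge c$, we find

$$p^nN^{-\alpha n}/n\le S\le2\phi(n). \tag{8}$$

Thus (5) follows from (4).

### C. Upper bound

Break ties by giving bit $i$ the weight $1+\xi_i$, where the $\xi_i$ are independent and uniform on $(-\frac1{2N},\frac1{2N})$. The decoder errs only if some codeword $x$ has negative cost $\sum_{i:x_i=1}(1-2z_i)(1+\xi_i)$. For a given codeword of weight $w$ this has probability $P(e|w)$.

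Costs add over components. An error therefore implies either the event of Lemma 2, or a connected diagram of weight less than $\delta N$ with negative cost.

To specify a diagram of type $\Gamma$ and weight $w$, choose its bits, assign their sockets to the edges of $\Gamma$, and choose for each edge an ordered pair of sockets of one check. There are at most

$$N^wc!^w\big(M(d-1)\big)^{cw/2}/|\mathrm{Aut}\,\Gamma|$$

such diagrams, including the non-elementary ones. By Lemma 1(a), the expected number present in the code is at most

$$\frac{\theta^w}{|\mathrm{Aut}\,\Gamma|}\left(1-\frac{cw+B}M\right)^{-cw}.$$

There are three contributions to $\overline{P_B}$.

- Weights $w\le3n$ contribute at most $S\exp(O(nD^\ell/N))$.
- Weights $3n<w<\delta N$ contribute at most $\phi(3n)$, by (7). For large $N$ this is at most $N^{-3\alpha n/2}$, because $n\le4N^\gamma$.
- The event of Lemma 2 contributes at most $\exp(-\eta N+O(D^\ell))$, by Lemma 1(c). This is at most $e^{-\eta N/2}$ if $\varepsilon$ is small.

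The last two are $o(S)$ by (8), which proves the upper bound in (4). The same estimates and Markov's inequality show that all but a vanishing fraction of the MLL-$\ell$ codes have distance at least $\delta N$ and exponentially small error probability.

### D. Lower bound

We prove a more general statement for use in Section V. Let $\mathcal X$ be the set of all possible elementary diagrams that share no bit or check with $U$ and whose type occurs in (3). For $H\in\mathcal X$, let $w(H)$ be its weight, and let $E_H$ be the event that $H$ is the unique member of $\mathcal X$ contained in $G$.

**Lemma 3.** *Let $0<p<\frac12$, let $G$ be uniform in a nonempty $\mathcal G(U)$, and let $D^\ell+|U|\le\varepsilon N$ with $\varepsilon$ small. Then*

$$\sum_{H\in\mathcal X}\Pr[E_H]\,P(e|w(H))\ge S\exp\big(-O(n(D^\ell+|U|)/N)-o(1)\big).$$

*Proof.* There are $N'\ge N-|U|$ bits and $L'\ge L-|U|$ checks outside $U$. With $(\cdot)_j$ denoting a falling factorial, the number of members of $\mathcal X$ of type $\Gamma$ and weight $w$ is

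$$(N')_w\,(L')_{cw/2}\,c!^w\,\big(d(d-1)\big)^{cw/2}/|\mathrm{Aut}\,\Gamma|.$$

Lemma 1(b) now gives the claim with $\Pr[H\subset G]$ in place of $\Pr[E_H]$.

It remains to show that $\Pr[E_H\mid H\subset G]=1-o(1)$ uniformly. Given $H\subset G$, the code is uniform in $\mathcal G(U\cup H)$. Since $H$ is connected and elementary, its support contains no other nonzero codeword. A second member of $\mathcal X$ therefore has $u$ bits outside $H$, where $1\le u\le3n$.

Each of the $cu$ links of these bits either ends at one of the $O(n)$ sockets of the checks of $H$, or is paired with another such link at a common check. By Lemma 1(a), the expected number of these configurations is at most

$$\binom Nu\left(\frac2M\right)^{cu}\sum_j\binom{cu}j\,O(n)^j\,(cuMd)^{(cu-j)/2}\le\binom Nu\left(\frac{O(n+\sqrt{uN})}N\right)^{cu}.$$

As $n=O(\sqrt N)$, this is at most $(O(u)/N)^{\alpha u}$. The sum over $1\le u\le3n$ is $o(1)$. ∎

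The events $E_H$ are disjoint. Taking $U=\emptyset$ and applying (1) completes the proof of Theorem 1.

## V. Lower bounds for other expurgation schemes

### A. Repairing the code in other ways

A *repair procedure* acts on a code from the MB ensemble as follows.

1. It is told all the links that lie on short loops.
2. It asks, adaptively, for the partners of any further sockets.
3. It either rejects the code, or rewires the links it knows in any manner and outputs the result.

It may use random choices and unlimited computation.

**Theorem 2.** *Let $0<p<\frac12$ and $D^\ell+Q\le\varepsilon N$, with $\varepsilon$ small. Suppose that, conditionally on not rejecting, a repair procedure knows at most $Q$ links with probability at least $\rho$. Then the average ML error probability of its output is at least*

$$\rho\,S\exp\big(-O(n(D^\ell+Q)/N)-o(1)\big)\ \ge\ \rho\,N^{-\alpha n}e^{-O(n)}.$$

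*Proof.* Fix the random choices. Consider a run that does not reject and ends with a set $U$ of known links, where $|U|\le Q$. A code produces this run exactly when it contains $U$ and has no short loops other than those of $U$. Given the run, the input is therefore uniform in $\mathcal G(U)$.

Rewiring does not touch a diagram of $\mathcal X$, so its codeword survives. Apply Lemma 3 and (1), average over the runs, and use (8). ∎

For fixed $\ell$, the number of short loops in an MB code has bounded mean. Consider a procedure that learns a bounded number of links per short loop of its input, and accepts every code without short loops. Its acceptance probability is bounded below by Lemma 1(c), so we may take $Q=\ln N$ and $\rho=1-o(1)$.

This class contains the swap algorithm of [3] with a bounded number of trials per loop. It also contains the rejection of any finite list of connected subgraphs that each contain a short loop. Below $p_{ML}$, *no procedure in this class improves on (6), even in the prefactor*.

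### B. Removing longer loops

Beyond $\ell\approx\log_DN$ the swaps used in Appendix A need not exist. A lower bound can still be obtained by comparing different code lengths. Let $N_0(\ell)$ be the least length at which the MLL-$\ell$ ensemble is nonempty.

**Theorem 3.** *Let $0<p<\frac12$. For all but $O(X/\ln X)$ of the lengths $N\le X$, the bound*

$$\overline{P_B}\ge\exp\big(-N_0(\ell)\ln^3N\big)$$

*holds simultaneously for every $\ell\ge3$ for which the ensemble is nonempty.*

At these lengths, $\overline{P_B}\le e^{-\eta N}$ forces $N_0(\ell)\ge\eta N/\ln^3N$. The codes would have to be almost as short as their girth permits.

*Proof.* By summing over dyadic intervals, it suffices to treat $X/2<N\le X$ with $X$ large. Every code has a nonzero codeword because $c<d$. Thus $N\ge n$, and by (2) only $O(\ln X)$ values of $\ell$ occur. Fix one and put $m=N_0(\ell)$. If $m>X/\ln^2X$, the claim follows from $\overline{P_B}\ge p^N$. Assume therefore that $m\le X/\ln^2X$.

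Let $Z(N)$ be the size of the ensemble, with $Z(0)=1$. Place a fixed MLL-$\ell$ code on the first $m$ bits and $cm/d$ checks, and an arbitrary one on the rest. This gives $Z(N-m)$ members of the ensemble, each with a nonzero codeword of weight at most $m$. Hence

$$Z(N)\ge Z(N-m),\qquad\overline{P_B}\ge p^m\,Z(N-m)/Z(N).$$

In each residue class modulo $m$, at most one length has $Z(N)>0=Z(N-m)$. The later increments $\ln Z(N)-\ln Z(N-m)$ in that class are nonnegative, and their sum over $N\le X$ is at most $cX\ln(cX)$, since $Z(N)\le(cN)!$.

Summing over the classes, the increment is infinite or exceeds $\frac12m\ln^3X$ for at most

$$m+\frac{2cX\ln(cX)}{\ln^3X}=O\!\left(\frac X{\ln^2X}\right)$$

lengths. The stated bound holds at all other lengths. A sum over $\ell$ finishes the proof. ∎

## VI. Practical decoding

In [3], the error probability of a general decoder is expressed through the same diagrams as for ML decoding. For belief propagation (BP) this needs proof, because trapping sets that are not codewords are more frequent than cages by powers of $N$.

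A linearised model due to Sun and refined by Butler and Siegel (see [12]) predicts that BP escapes from elementary trapping sets when its messages are unbounded. Rigorous results on vanishing block error, such as [5,13], assume logarithmic girth or bounded messages with larger $c$, and do not identify the power of $N$.

Let $\overline{P_{BP}}(t)$ be the MLL-$\ell$ average of the block error probability of unclipped BP after $t$ parallel iterations. Let $p_{BP}$ be its density evolution threshold.

**Theorem 4.** *Fix $\ell\ge3$.*

*(a) Suppose that $c=3$, or that $n(c,\ell)$ equals the Moore bound, as it does for $\ell=3,4$. For $0<p<p_{BP}$ there is a constant $C$ such that*

$$\overline{P_{BP}}(t)=\Theta(N^{-\alpha n})$$

*uniformly over $t\ge\log_{c-1}\ln N+C$.*

*(b) Suppose that some cage is bipartite, and put $j=\lfloor cn/(4(c-1))\rfloor+1$. There is $C'>0$ such that, for all sufficiently small $p>0$ and every $t=t(N)\to\infty$ with $t=o(\ln N)$,*

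$$\liminf_{N\to\infty}\ \overline{P_{BP}}(t)\big/\overline{P_B}\ \ge\ C'p^{\,j-n/2}.$$

Both parts apply to $c=3$, $\ell=6$, where $j=6$ and $n/2=7$. They also apply to $c\ge4$, $\ell=4$, where $j=\lfloor(c+3)/2\rfloor$ and $n/2=c$. In these cases BP has the optimal power of $N$, but its loss in the prefactor diverges as $p\to0$.

The loss comes from an oscillation between the two sides of the cage. Oscillations of min-sum decoding on small codes were noted in [14]. The proof of Theorem 4 is in Appendix B.

## VII. Summary

Below the ML threshold and up to loop length $\log_DN-O(1)$, loop removal gives an average error probability $N^{-\Theta(n(c,\ell))}$. This is never as small as $\exp(-\sqrt N)$, although typical codes in the same ensembles have exponentially small error. Repairs that start from the short loops and see a sufficiently small part of the code obey the same lower bound. For $c=3$ and fixed $\ell$, BP below its threshold attains the optimal power with $O(N\ln\ln N)$ message updates.

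Theorem 2 does not cover procedures that use the whole code or build it from a global structure. Theorem 3 leaves open the ensembles of nearly extremal girth. We also do not know whether Theorem 4(a) holds for every $c$ and $\ell$.

## Appendix A

We prove Lemma 1 by the switching method [10,15]. Part (c) uses successive conditioning, as in the proof of the Lovász local lemma.

For a set $W$ of bit sockets, let $\mathcal C(U,W)$ consist of the codes that contain $U$ and have no short loop through a socket of $W$. Then $\mathcal G(U)=\mathcal C(U,W)$ when $W$ is the set of bit sockets unused by $U$. Conditioning on the presence of further links simply enlarges $U$.

### 1. Upper bound for a link

Let $f=(s,t)\notin U$ join bit $v$ to check $b$, and let $G\in\mathcal C(U,W)$ contain $f$. Choose a link $f'=(s',t')\in G\setminus U$ whose ends $v',b'$ are more than $2\ell$ links away from both $v$ and $b$. The distance condition excludes at most $B=O(D^\ell)$ links. Replace $f,f'$ by $(s,t'),(s',t)$.

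Suppose that a short loop uses a new link. Deleting the new links from it leaves one or two paths of $G$, none of which can join $\{v,b\}$ to $\{v',b'\}$. So there are two paths, one from $v$ to $b$ and one from $v'$ to $b'$. With $f$ and $f'$ they formed short loops of $G$ on the same sockets, and these sockets are therefore outside $W$.

The new code thus lies in $\mathcal C(U,W)$. It determines $G$ and $f'$, through the partners of $s$ and $t$. Hence

$$\Pr[f\in G]\le\frac1{M-|U|-B}. \tag{A1}$$

Applying this to the links of $H$ in turn gives part (a).

### 2. Trails and the size of the ensemble

A *trail* is a walk without repeated links. A trail from a given node is determined by its *route*, which lists, at each node, which of the available sockets is used to leave. There are $O(D^{i/2})$ routes with $i+1$ links.

Fix a route with $i<2\ell$ and a target node. Condition on the first $i$ links and apply (A1). This gives

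$$\Pr[\text{the route is a trail whose last link is outside }U\text{ and ends at the target}]\le2d/M. \tag{A2}$$

Let $W_i$ consist of the first $i$ bit sockets. In $\mathcal C(\emptyset,W_{i-1})$, a short loop passes through the $i$th socket with probability $O(D^\ell/N)$, by (A2). This is at most $\frac12$ if $\varepsilon_1$ is small. Multiplying the $M$ complementary probabilities gives part (c).

### 3. Lower bound for a link

Let $W$ be the set of bit sockets unused by $U$. Suppose that a subset $H'\subset H$ has been placed, and let $f=(s,t)\in H\setminus H'$ join $v$ to $b$.

For $G\in\mathcal C(U\cup H',W)$, put $G^*=G$ if $f\in G$. Otherwise $G$ contains links $(s,t')$ and $(s',t)$, joining $v$ to $b'$ and $v'$ to $b$. Obtain $G^*$ by replacing them with $f$ and $f'=(s',t')$. Each $G^*$ has at most $M$ preimages, so

$$\Pr[f\in G]\ge M^{-1}\Pr\big[G^*\in\mathcal C(U\cup H',W)\big].$$

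If $G^*$ leaves the class, it has a short loop through a new link. We claim that $G$ then has a trail from $v$ to $b$ with at most $2\ell$ links, at least one of them outside $U\cup H'$.

- If the loop uses only $f$, delete $f$. The remaining path is not contained in $H'$, since $H$ has no short loop. It is then not contained in $U\cup H'$ either, since $H$ and $U$ share no node.
- If the loop uses only $f'$, delete $f'$ and add the two removed links.
- If the loop uses both, it contains a possibly empty path of old links from $v$ to $v'$ or to $b'$. In the first case, append $(s',t)$. The second case is impossible, because adding $(s,t')$ would give a short loop of $G$ through $s\in W$.

Let the last link of the trail outside $U\cup H'$ be its $(i+1)$st. The remaining $j$ links lie in $H'$ and end at $b$. Checks have at most two links in $H'$, so this final part has $O((c-1)^{j/2})$ possible starting nodes. By (A2), such a trail exists with probability at most

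$$\frac{O(1)}N\sum_{i+j<2\ell}D^{i/2}(c-1)^{j/2}=O(D^\ell/N).$$

Thus $\Pr[f\in G]\ge(1-O(D^\ell/N))/M$. Multiplying over the links of $H$ gives part (b).

## Appendix B

### 1. ML decoding: proof of Lemma 2

Choose $p'\in(p,\frac12)$ at which the MB error probability tends to zero. Put $\sigma=(p'-p)/(1-p)$ and $\eta_0=\sigma\delta/3$. For noise $z'$ of rate $p'$, define

$$\Psi(G,z')=\max_{x\in\{0,1\}^N}\big(|z'|-|z'+x|-K|Ax|\big)\in[0,N],$$

where the constant $K$ is chosen below.

Fix a leader of minimum weight in each coset of the code. Then $z'$ is a leader with probability $1-o(1)$. If a leader has $\Psi>\eta_0N$, map it to $u=z'+x$ for a maximising $x$. We have $|u|<|z'|-\eta_0N$ and $|Au+Az'|\le N/K$.

A leader is determined by its syndrome, so each $u$ has at most $\sum_{i\le N/K}\binom Li\le(eK)^{N/K}$ preimages. Therefore

$$\Pr[\Psi>\eta_0N]\le o(1)+(eK)^{N/K}\left(\frac{p'}{1-p'}\right)^{\eta_0N}=o(1)$$

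for a sufficiently large $K$. In particular $\mathbb E\Psi\le(\eta_0+o(1))N$.

A swap of two links changes $\Psi$ by at most $2K$, and a change of one noise bit changes it by at most 2. Azuma's inequality, applied while revealing first the matching [15] and then the noise, gives $\Pr[\Psi\ge2\eta_0N]\le e^{-\Omega(N)}$.

Now generate $z'$ from $z$ by turning each zero into a one with probability $\sigma$. On the event of Lemma 2, choose a witness $x$, of weight $w\ge\delta N$. At least half of its support lies in $z$. With conditional probability at least $\frac12$ for large $N$, at least $(\frac12+\frac\sigma3)w$ of its support lies in $z'$, and then $\Psi\ge2\sigma w/3\ge2\eta_0N$. The event therefore has probability at most $2e^{-\Omega(N)}$. ∎

### 2. BP decoding: proof of Theorem 4(a)

By symmetry, assume that the zero codeword is sent. Put $q=c-1$ and $\lambda=\ln((1-p)/p)$. The channel values are $h_v=\pm\lambda$. The messages satisfy $m_0(v\to b)=h_v$ and

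$$m_{t+1}(v\to b)=h_v+\sum_{b'\ni v,\ b'\ne b}g\big(m_t(u\to b'):u\in b'\setminus v\big),$$

where $\tanh(g/2)=\prod_i\tanh(m_i/2)$. The decision at $v$ is the sign of the same expression summed over all $c$ checks.

For two inputs, $e^{-g}=(e^{-m_1}+e^{-m_2})/(1+e^{-m_1-m_2})$. By induction,

$$e^{-g}\le\sum_ie^{-m_i},\qquad\text{and also}\qquad|g|\le\min_i|m_i|. \tag{B1}$$

It follows that $|m_t|\le2\lambda q^t$. With $f_t=m_t-\lambda-q\ln(d-1)$, it also follows that

$$f_{t+1}(v\to b)\ge\sum_{b'\ni v,\ b'\ne b}\ \min_{u\in b'\setminus v}f_t(u\to b'). \tag{B2}$$

This recursion is familiar from the analysis of linear programming decoding [6]. Once all the $f_t$ are positive they remain so, and all later decisions are correct.

**Messages from trees.** On a cycle-free computation tree, let $Z_t=\mathbb Ee^{-m_t/2}$. Below $p_{BP}$ we have $Z_t\to0$ [16]. By (B1), $Z_{t+1}\le((d-1)Z_t)^q$, so the decay is doubly exponential, as in [5]. Markov's inequality gives a constant $a>0$ such that $\Pr[m_t<aq^t]\le\exp(-aq^t)$ for large $t$.

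Put $k=\alpha n$, an integer, and let $t_0$ be least with $aq^{t_0}\ge(k+2)\ln N$. Outside an event of probability $O(N^{-k-1})$, every message with a cycle-free computation tree has $f_{t_0}\ge aq^{t_0}/2$. All messages have $f_{t_0}\ge-3\lambda q^{t_0}$.

**Properties of the code.** The *excess* of a graph is its number of edges minus its number of nodes. A *stopping set* is a nonempty set of bits that meets no check exactly once. Let $r$ be a constant to be chosen, and put $R=2(r+t_0)+2$. Outside an event of probability $O(N^{-k})$, the code has the following properties:

1. Every ball of radius $R$ has excess at most $k$.
2. There is no stopping set of at most $2k$ bits.

By Lemma 1(c), it suffices to estimate the failure probabilities in the MB ensemble. Exploring a ball reveals $(\ln N)^{O(1)}$ links, each of which closes a cycle with conditional probability at most $N^{-1+o(1)}$. Excess above $k$ requires $k+2$ such links. So property 1 fails with probability at most $N^{-k-1+o(1)}$.

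For property 2 there are finitely many shapes, and a shape of excess $x$ occurs with probability $O(N^{-x})$. In a stopping set without short loops, replace each check by a path through its bits in the set. This gives a graph with the same excess $x$, minimum degree at least $c$, and girth at least $\ell$.

If $n$ equals the Moore bound, this graph has at least $n$ vertices, so $x\ge k$. If $c=3$, repeatedly split a vertex of degree above three into two adjacent vertices of degree at least three. This preserves the excess and does not reduce the girth. It ends with a cubic graph of order $2x$, so again $x\ge n/2=k$.

**Escape from the loops.** Start from a message sent by $v$ and unroll (B2) for $r$ generations, choosing a minimiser at each check. This gives a $q$-ary tree of directed links. The value of $f_{t_0+r}$ at its root is at least the sum of $f_{t_0}$ over its leaves.

Work in the ball of radius $R$ about $v$. Call $u\to b$ *free* if deleting this link leaves $u$ in a tree component that does not contain $b$. Children of a free link are free, and free leaves have cycle-free computation trees of depth $t_0$.

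We claim that every link in generation at most $r-r_0$ has a free descendant $r_0=4k+2$ generations below it. If the ball is a tree, all links are free. Otherwise it consists of its 2-core, the maximal subgraph of minimum degree at least two, with trees attached.

Suppose that $u\to b$ has no free child. Then none of the other $q$ links of $u$ points away from the core. A bit outside the core has only one link pointing towards it, and $q\ge2$. Hence $u$ and these $q$ links lie in the core.

If the claim fails at some link, every bit between 1 and $r_0-1$ generations below it therefore has all $c$ of its links in the core. Let $Y$ be the set of bits of core degree $c$. By property 1, $|Y|\le2k$. By property 2, we can order $Y$ and assign to each $u\in Y$ a check $b(u)\ni u$ containing no later bit of $Y$.

Descend from the first of these generations. At $u\to b$, pass through $b(u)$ if $b(u)\ne b$, and through any other check otherwise. While $b=b(u)$, the bits visited increase in the order. After a passage through $b(u)$, the next bit $u'$ is earlier than $u$, and $b(u')\ne b(u)$ because $b(u)$ contains the later bit $u$. From then on the bits decrease. The descent thus stays in $Y$ for at most $4k<r_0-1$ generations, a contradiction.

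The fraction of leaves that are not free is consequently at most $(1-q^{-r_0})^{\lfloor r/r_0\rfloor}$. Choose $r$ to make this less than $a/(a+6\lambda)$. The sum over the leaves is then positive, so $f_{t_0+r}>0$ everywhere. This proves the upper bound. The lower bound follows from Lemma 3, (8) and the optimality of ML decoding. ∎

### 3. BP decoding: proof of Theorem 4(b)

Let $\Gamma$ be a bipartite cage. By the proof of Lemma 3, the code contains exactly one elementary diagram of type $\Gamma$ with probability at least $(1-o(1))\theta^n/|\mathrm{Aut}\,\Gamma|$. Its neighbourhood of radius $2t+2$ has $N^{o(1)}$ links. By Lemma 1(a), with conditional probability $1-o(1)$ this neighbourhood consists of disjoint trees attached to the diagram.

Flip $j$ specified bits on one side of $\Gamma$, and no other bit of $\Gamma$. This is possible because $j\le n/2$, and it has probability at least $2^{-n}p^j$. The mean of $h_v/\lambda$ on that side is $\mu=1-4j/n$, and the choice of $j$ gives $-1\le\mu<-1/q$.

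First let each check of the diagram pass its internal input on unchanged, and denote the resulting messages by $\lambda y_i$. Then $y_i$ is the sum of $h_u/\lambda$ over the ends $u$ of the non-backtracking walks of length at most $i$ that leave the sender away from the receiving check. There are $T_i=1+q+\dots+q^i$ such walks.

On a connected bipartite $c$-regular graph with $c\ge3$, the only non-backtracking eigenvalues of modulus $q$ are $\pm q$, and both are simple, by the Ihara–Bass formula. The ends of long walks are therefore asymptotically uniform on the appropriate side. According to the parity of $i$ and the side of the sender, $y_i/T_i$ approaches

$$\frac{q\mu+1}{q+1}\in(-1,0)\qquad\text{or}\qquad\frac{q+\mu}{q+1}\in(0,1). \tag{B3}$$

We now compare this with BP. On the attached trees, (B1) gives $Z_0\le2e^{-\lambda/2}$ and $Z_{i+1}\le2e^{-\lambda/2}((d-1)Z_i)^q$. With $C_1=2(d-1)^q$, it follows that $Z_i\le(C_1e^{-\lambda/2})^{T_i}$. For any $\zeta\in(0,1)$,

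$$\Pr[m_i<(1-\zeta)\lambda T_i]\le(C_1e^{-\zeta\lambda/2})^{T_i}.$$

For small $p$, with probability at least $\frac12$, all external inputs to the checks of the diagram are therefore at least $(1-\zeta)\lambda T_i$ at all times $i\le t$. This event is independent of the noise on $\Gamma$.

Consider a check with internal input $m$ and least external input $E>0$. By (B1), its output is within $\ln(d-1)$ of $m$ clipped to $[-E,E]$. Hence

$$|g-\lambda y_i|\le|m-\lambda y_i|+(\lambda|y_i|-E)_++\ln(d-1).$$

The middle term is always at most $\zeta\lambda T_i$. By (B3) it vanishes for $i\ge i_0$, where $i_0$ is independent of $\zeta$ once $\zeta$ is small. Each iteration multiplies earlier errors by at most $q$. The messages and check outputs at time $t$ thus differ from the corresponding $\lambda y_t$ by $O((\zeta\lambda+1)q^t)$, with a constant independent of $p$.

Choose $\zeta$ small and then $p$ small. By (B3), at every large $t$ the bits on one side receive $c$ negative check messages of order $\lambda q^t$, and are decoded wrongly. Therefore $\liminf\overline{P_{BP}}(t)/\theta^n$ is at least a constant times $p^j$. Comparison with (6), using $P(e|n)\le2^np^{n/2}$, completes the proof. ∎
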